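\documentclass[a4paper,11pt,headings=small,abstract]{scrartcl}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm,mathtools,mathrsfs,bm}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem*{theorem*}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\qq}{\mathbb Q}
\newcommand{\rr}{\mathbb R}
\newcommand{\WW}{\mathbb W}
\newcommand{\BB}{\mathbb B}
\newcommand{\M}{\mathscr M}
\newcommand{\F}{\mathscr F}
\newcommand{\e}{\mathrm e}
\newcommand{\C}{\mathrm c}

\title{\Large A short proof of posterior concentration for projection-based filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

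\begin{abstract}
We consider a signal with values in a polar set $\M\subset\rr^d$, observed under additive isotropic Laplace noise. Christensen, Kallsen, Strauch and Trottner showed that its posterior law, which is also the output law of a backward diffusion, concentrates exponentially fast in $d$ near the points of $\M$ closest to the observation. We derive their bound from Bayes' formula and one change of variables, and we identify the output law for every starting point by mixing Brownian bridges. The proof needs no Bessel functions, no comparison with a second posterior and no theory of time reversal. We also reprove the extension to estimated drifts, by a change of measure that makes uniform Lipschitz constants unnecessary.
\end{abstract}

\section{Introduction}
When clean data lie on a thin subset $\M$ of $\rr^d$, a natural way to denoise an observation is to move it to the closest point of $\M$. Christensen, Kallsen, Strauch and Trottner \cite{CKST} proposed to approximate this projection by sampling from the posterior in the auxiliary model
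\begin{equation}\label{e:model}
Y=X+\sigma\sqrt U\,V.
\end{equation}
Here $\sigma>0$, the signal $X$ has a law $\alpha$ with support $\M$, and $X$, $U\sim\operatorname{Exp}(1)$ and $V\sim N(0,I_d)$ are independent. The sample is produced by a time-homogeneous diffusion that starts at the observation and stops on reaching $\M$. As in \cite{CKST}, we take $d\geq3$ and work under the following hypothesis.

\begin{assumption}\label{a:polar}
The set $\M=\operatorname{supp}\alpha$ is polar: whatever its starting point, a Brownian motion in $\rr^d$ almost surely avoids $\M$ at all positive times.
\end{assumption}

\noindent\textbf{Contribution of this paper}\quad
We give a shorter and more elementary proof of the main result \cite[Theorem~3.1]{CKST}. In terms of the model \eqref{e:model} it reads as follows; the statement for the diffusion is Theorem~\ref{t:main} below.

\begin{theorem*}
If the ball $B(y,r)$ has $\alpha$-measure at least $\varepsilon>0$, then, for every $\delta>0$,
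\[
\PP^{X\mid Y=y}\bigl(\M\cap B(y,(1+\delta)r)\bigr)\geq 1-\frac1\varepsilon(1+\delta)^{2-d}.
\]
\end{theorem*}

The proof in \cite{CKST} has four stages. The hitting law of the diffusion is imported from the theory of time reversal developed in \cite{CKSTbeyond}. The likelihood is written as $|x-y|^{2-d}$ times a Bessel factor, which is shown to decrease. A domination lemma then compares the posterior with the one generated by the Newtonian kernel $|x-y|^{2-d}$. Finally, this second posterior is estimated.

We leave the likelihood unevaluated, as a time integral of Gaussian densities. Multiplying distance by $a>1$ and time by $a^2$ multiplies the Gaussian density by $a^{-d}$ and the time element by $a^2$, and it lowers the exponential weight. Hence the likelihood at distance $ar$ is at most $a^{2-d}$ times that at distance $r$, and Bayes' formula gives the theorem at once. The complete argument for the statement above consists of Lemma~\ref{l:bayes} and the two displays in the proof of Theorem~\ref{t:main}. To cover the diffusion started at an arbitrary given point, we add a direct verification of its hitting law in Lemma~\ref{l:sde}.

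The second concentration result, \cite[Theorem~3.5]{CKST}, concerns an estimated drift. It is proved there in seven steps, by coupling two diffusions and applying Gr\"onwall's inequality. In Theorem~\ref{t:est} we keep a single path and change the measure. This shortens the proof and removes the requirement that the Lipschitz constants of the estimators be uniform in the sample size. No result of \cite{CKST} or \cite{CKSTbeyond} is used without proof.
\smallskip

\noindent\textbf{Related work}\quad
The model and both theorems are due to \cite{CKST}, which contains the only earlier proofs known to us. From that paper we retain the idea of weighing the prior mass in the small ball against the mass outside the large one. Our Lemma~\ref{l:energy} is a condensed form of the argument for \cite[Theorem~2.8]{CKST}. The scaling inequality \eqref{e:scaling} is not new as an inequality: it is equivalent to the classical monotonicity of $z^\nu K_\nu(z)$ that enters \cite[Lemma~3.4]{CKST}. The simplification lies in reading it off the model and applying it to the posterior itself.

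The process constructed in Lemma~\ref{l:sde} is an $h$-process in the sense of Doob \cite{Doob,CW}, and its hitting law is known from that theory, see \cite{CKSTbeyond}. We only need the density of a Brownian bridge, for which \cite{FPY} is a standard reference. Bridges with random length, and also with random end point, are studied in \cite{BBE} and \cite{Louriki}, respectively.

Controlling a score error through Girsanov's theorem and Pinsker's inequality, after localisation, is a standard technique for diffusion models, see \cite{Chen,GMRR}. Girsanov bounds for random horizons appear in \cite{CKSTbeyond,BT}, for samplers stopped on reaching a prescribed set. We apply the technique to a stopping rule that itself depends on the estimator. Other high-dimensional results for Gaussian noise of random size \cite{KPCS,SDM} concern the posterior of the noise level.
\smallskip

\noindent\textbf{Structure of the paper}\quad
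Section~\ref{s:killed} identifies the posterior with the output law of the diffusion. Section~\ref{s:high} proves the concentration bounds, first for the exact and then for an estimated drift. Two textbook facts are stated in the appendix.

\section{The posterior in the killed diffusion model}\label{s:killed}
Put $\lambda\coloneqq\sigma^{-2}$. Let $X_0\sim\alpha$, a standard Brownian motion $W$ and an exponential time $\tau$ of rate $\lambda$ be independent, and set $X_t\coloneqq X_0+W_t$. The pair $(X_0,X_\tau)$ then has the law of $(X,Y)$ in \eqref{e:model}. The backward process $\bm Y$ and its hitting time of $\M$ are
\[
Y_s\coloneqq X_{(\tau-s)\vee0},\qquad \zeta\coloneqq\inf\{s\geq0:Y_s\in\M\}.
\]
We write
\[
p_t(\rho)\coloneqq(2\pi t)^{-d/2}\e^{-\rho^2/(2t)},\qquad
g(\rho)\coloneqq\int_0^\infty\lambda\e^{-\lambda t}p_t(\rho)\,dt,\qquad
h(y)\coloneqq\int g(|x-y|)\,\alpha(dx).
\]
Thus $g$ is decreasing and $g(|\cdot|)$ is the density of $W_\tau$. The kernel $G_{\sigma^2}(x,y)$ of \cite{CKST} is the closed form of $g(|x-y|)$, see \cite[(10.32.10)]{DLMF}; we shall not need it. For $\kappa>0$, the function $z\mapsto p_t(|z|)$ and each of its derivatives are bounded on $\{|z|\geq\kappa\}$, uniformly in $t>0$. Hence $h$ is finite, positive and smooth on the open set $\M^\C$.

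\begin{lemma}[Posterior law]\label{l:bayes}
A version of $\PP^{Y_\zeta\mid Y_0=y}=\PP^{X_0\mid X_\tau=y}$ is given by
\begin{equation}\label{e:posterior}
\Pi_y(dx)\coloneqq\frac{g(|x-y|)}{h(y)}\,\alpha(dx),\qquad y\notin\M.
\end{equation}
\end{lemma}

\begin{proof}
By polarity, almost surely $X_t\notin\M$ for all $t>0$. Hence $Y_0\notin\M$, $\zeta=\tau$ and $(Y_\zeta,Y_0)=(X_0,X_0+W_\tau)$. This pair has law $g(|x-y|)\,\alpha(dx)\,dy=\Pi_y(dx)\,h(y)\,dy$.
\end{proof}

A conditional law is determined only for almost every $y$. For an individual observation, the sampler of \cite{CKST} is specified by the equation
\begin{equation}\label{e:sde}
dY_s=b(Y_s)\,ds+d\widetilde W_s\quad\text{for }s<\zeta,\qquad Y_0=y,
\end{equation}
and is stopped at $\zeta$. Here $\widetilde W$ is a Brownian motion, $b\coloneqq\nabla\log h$ on $\M^\C$ and $b\coloneqq0$ on $\M$. If $y\in\M$, then $\zeta=0$. If $y\notin\M$, there is a pathwise unique maximal solution in $\M^\C$, because $b$ is locally Lipschitz there. We now check that the sampler selects the version \eqref{e:posterior}.

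\begin{lemma}[Output law for every starting point]\label{l:sde}
For every $y\notin\M$, the solution of \eqref{e:sde} almost surely converges in finite time to a point $Y_\zeta\in\M$, and $Y_\zeta$ has law $\Pi_y$.
\end{lemma}

\begin{proof}
In this proof $\bm Y$ is the coordinate process on $C(\rr_+,\rr^d)$. Let $\WW$ be Wiener measure started at $y$, and let $\WW^{t,x}$ be the law of the Brownian bridge from $y$ to $x$ of length $t$, held at $x$ afterwards. Consider the probability measure
\[
\BB\coloneqq\frac1{h(y)}\int_\M\int_0^\infty\lambda\e^{-\lambda t}p_t(|x-y|)\,\WW^{t,x}\,dt\,\alpha(dx).
\]
By polarity and the bridge formula \eqref{e:bridge} with $S=\zeta$, each of these bridges avoids $\M$ before time $t$, so that $\zeta=t$ and $Y_\zeta=x$. Under $\BB$ we therefore have $\zeta<\infty$ and $Y_\zeta\sim\Pi_y$.

It remains to see that $\BB$ is the law of the solution. Under $\BB$, the stopping times
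\[
S_k\coloneqq k\wedge\inf\{s\geq0:|Y_s|\geq k\text{ or }d(Y_s,\M)\leq1/k\}
\]
are smaller than $\zeta$ and increase to $\zeta$. Let $S\leq S_k$ be a stopping time and $F\in\F_S$. Integrating \eqref{e:bridge} and substituting $t=S+u$ gives
\[
\BB(F)=\E_\WW(D_S\bm1_F),\qquad\text{where }D_s\coloneqq\e^{-\lambda s}\,\frac{h(Y_s)}{h(y)}.
\]
In particular $\E_\WW(D_S)=1$ for all such $S$, so $D$ stopped at $S_k$ is a $\WW$-martingale. The $ds$-term in It\^o's formula must then vanish, leaving $dD_s=D_s\,b(Y_s)\cdot dY_s$ up to $S_k$. By Girsanov's theorem, $\bm Y$ solves \eqref{e:sde} up to $S_k$ under $\BB$. Uniqueness and $k\to\infty$ finish the proof.
\end{proof}

From now on, $\bm Y$ denotes the solution of \eqref{e:sde} and $\PP^{Y_\zeta\mid Y_0=y}$ the law of its end point. The last lemma of this section is needed only for estimated drifts. Set
\[
\|f\|_{L^2(s)}\coloneqq\Bigl(\int_0^s|f_t|^2\,dt\Bigr)^{1/2},\qquad
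\zeta_m\coloneqq\inf\bigl\{s\geq0:\|b(\bm Y)\|_{L^2(s)}\geq m\bigr\}.
\]

\begin{lemma}[Divergence of the drift]\label{l:energy}
Let $y\notin\M$. Almost surely, $\zeta_m<\zeta$ for all $m>0$, and $\zeta_m\uparrow\zeta$ as $m\to\infty$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{l:girsanov} to $u=-b(\bm Y)\bm1_{[0,S)}$, where $S\coloneqq\zeta_m\wedge\zeta<\infty$. Under the resulting equivalent measure, $\bm Y$ agrees on $[0,S]$ with a Brownian motion started at $y$. Polarity gives $Y_S\notin\M$, hence $\zeta_m<\zeta$. The convergence holds because $b(\bm Y)$ is bounded on $[0,s]$ whenever $s<\zeta$.
\end{proof}

\section{Concentration in high dimensions}\label{s:high}
\subsection{The sampler with exact drift}
We write $B(y,r)$ for the open and $\overline B(y,r)$ for the closed ball. The following formulation contains \cite[Theorem~3.1]{CKST} under either convention for balls.

\begin{theorem}[Concentration near the projection]\label{t:main}
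Let $y\in\rr^d$ and $r,\varepsilon>0$ satisfy $\alpha(\overline B(y,r))\geq\varepsilon$. Then, for every $\delta>0$,
\begin{equation}\label{e:main}
\PP^{Y_\zeta\mid Y_0=y}\bigl(\M\cap B(y,(1+\delta)r)\bigr)\geq1-\frac1\varepsilon(1+\delta)^{2-d}.
\end{equation}
\end{theorem}

\begin{proof}
If $y\in\M$, then $Y_\zeta=y$ and the claim is trivial. Otherwise $Y_\zeta$ has law $\Pi_y$, which is carried by $\M$. Put $a\coloneqq1+\delta$. Since $p_{a^2t}(ar)=a^{-d}p_t(r)$, replacing $t$ by $a^2t$ in the definition of $g$ gives
\begin{equation}\label{e:scaling}
g(ar)=a^{2-d}\int_0^\infty\lambda\e^{-\lambda a^2t}p_t(r)\,dt\leq a^{2-d}g(r).
\end{equation}
As $g$ is decreasing, we have $h(y)\geq\varepsilon g(r)$ and
\[
\Pi_y\bigl(B(y,ar)^\C\bigr)\leq\frac{g(ar)}{h(y)}\leq\frac{g(ar)}{\varepsilon g(r)}\leq\frac{a^{2-d}}\varepsilon.\qedhere
\]
\end{proof}

\begin{remark}[Optimal constant]
The same computation gives the best bound that is uniform in $\alpha$ and $\sigma$. For $y\notin\M$, let $I$ and $J$ be the contributions of $\overline B(y,r)$ and $B(y,ar)^\C$ to the integral $h(y)$. Then $I\geq\varepsilon g(r)$ and $J\leq(1-\varepsilon)a^{2-d}g(r)$, so
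\[
\Pi_y\bigl(B(y,ar)^\C\bigr)\leq\frac J{I+J}\leq\frac{1-\varepsilon}{1-\varepsilon+\varepsilon(1+\delta)^{d-2}}.
\]
Suppose that $\alpha$ has an atom of mass $\varepsilon$ at distance $r$ from $y$ and one of mass $1-\varepsilon$ at distance $ar$. Since $\int_0^\infty p_t(r)\,dt<\infty$, the identity in \eqref{e:scaling} shows that $g(ar)/g(r)\to a^{2-d}$ as $\sigma\to\infty$. The bound is thus attained in this limit.
\end{remark}

\subsection{The sampler with estimated drift}
Let $\widetilde b_n\colon\rr^d\to\rr^d$ be an estimator of $b$, depending measurably on a sample that is independent of $\widetilde W$. We include the sample in the initial $\sigma$-field $\F_0$. Given a threshold $M>0$, let $\widetilde{\bm Y}$ solve
\begin{equation}\label{e:estimated}
d\widetilde Y_s=\widetilde b_n(\widetilde Y_s)\,ds+d\widetilde W_s,\qquad\widetilde Y_0=y,
\end{equation}
up to the time
\[
\widetilde\zeta\coloneqq\inf\bigl\{s\geq0:\|\widetilde b_n(\widetilde{\bm Y})\|_{L^2(s)}\geq M\bigr\}.
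\]
Events concerning $\widetilde Y_{\widetilde\zeta}$ are understood to include $\widetilde\zeta<\infty$. We write $\M_\kappa\coloneqq\{z:d(z,\M)\leq\kappa\}$.

\begin{theorem}[Concentration with estimated drift]\label{t:est}
Let $y\notin\M$. Assume that each $\widetilde b_n$ is locally Lipschitz on $\M^\C$ and that, for every $\kappa>0$,
\begin{equation}\label{e:consistent}
\bigl\|(\widetilde b_n-b)(\bm Y)\,\bm1_{\{\bm Y\notin\M_\kappa\}}\bigr\|_{L^2(\zeta)}\longrightarrow0\quad\text{in probability as }n\to\infty.
\end{equation}
Then every open set $O\subset\rr^d$ satisfies
\begin{equation}\label{e:open}
\liminf_{M\to\infty}\,\liminf_{n\to\infty}\,\PP\bigl(\widetilde Y_{\widetilde\zeta}\in O\bigr)\geq\Pi_y(O).
\end{equation}
In particular, for $r,\varepsilon,\delta$ as in Theorem~\ref{t:main} and any $\widetilde\delta,\widetilde\varepsilon>0$,
\begin{equation}\label{e:main2}
\PP\bigl(\widetilde Y_{\widetilde\zeta}\in\M_{\widetilde\delta}\cap B(y,(1+\delta)r)\bigr)>1-\frac1\varepsilon(1+\delta)^{2-d}-\widetilde\varepsilon
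\end{equation}
holds for all sufficiently large $M$ and all $n\geq n_0(M)$.
\end{theorem}

\begin{remark}
As in the proof of \cite[Theorem~3.5]{CKST}, the threshold is chosen before the sample size. The condition $y\notin\M$ is implicit in that proof and cannot be omitted. Indeed, for $y\in\M$ we have $\zeta=0$, so \eqref{e:consistent} is void, and $\M=\{y\}$ with a constant drift $\widetilde b_n\neq0$ is a counterexample.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{t:est}]
Fix $M>1$ and $\eta\in(0,1)$. Put $\Delta_s\coloneqq(\widetilde b_n-b)(Y_s)$ and
\[
A_n\coloneqq\bigl\{\|\Delta\|_{L^2(\zeta_{M+1})}<\eta\bigr\},\qquad
E_M\coloneqq\bigl\{Y_s\in O\text{ for all }s\in[\zeta_{M-1},\zeta]\bigr\}.
\]

\textit{Step 1:} Let $S\coloneqq\zeta_{M+1}\wedge\inf\{s\geq0:\|\Delta\|_{L^2(s)}\geq\eta\}$. Lemma~\ref{l:girsanov} with $u=\Delta\bm1_{[0,S)}$ and $c=\eta$ provides a measure $\qq$ and a $\qq$-Brownian motion $W'$ such that
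\[
dY_s=\widetilde b_n(Y_s)\,ds+dW'_s\quad\text{on }[0,S].
\]
On $A_n$ we have $S=\zeta_{M+1}<\zeta$ by Lemma~\ref{l:energy}, and the triangle inequality gives
\[
\|\widetilde b_n(\bm Y)\|_{L^2(\zeta_{M-1})}<M<\|\widetilde b_n(\bm Y)\|_{L^2(\zeta_{M+1})}.
\]
On $A_n\cap E_M$, therefore, the solution of \eqref{e:estimated} driven by $W'$ reaches the threshold $M$ before hitting $\M$, and does so at a point of $O$. By pathwise uniqueness in $\M^\C$, whether this happens is determined by the sample and the driving path. The sample and $W'$ have the same joint law under $\qq$ as the sample and $\widetilde W$ under $\PP$. Hence
\begin{equation}\label{e:compare}
\PP\bigl(\widetilde Y_{\widetilde\zeta}\in O\bigr)\geq\qq(A_n\cap E_M)\geq\PP(E_M)-\PP(A_n^\C)-\eta/2.
\end{equation}

\textit{Step 2:} For every $\kappa>0$, condition \eqref{e:consistent} yields
\[
\limsup_{n\to\infty}\PP(A_n^\C)\leq\PP\Bigl(\min_{s\leq\zeta_{M+1}}d(Y_s,\M)\leq\kappa\Bigr).
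\]
The right-hand side tends to $0$ as $\kappa\downarrow0$, because $\zeta_{M+1}<\zeta$. Moreover, $E_M$ increases almost surely to $\{Y_\zeta\in O\}$, because $\zeta_{M-1}\uparrow\zeta$ and $O$ is open. Letting $n\to\infty$, then $\eta\downarrow0$ and finally $M\to\infty$ in \eqref{e:compare} proves \eqref{e:open}. For \eqref{e:main2}, take $O=\{z:d(z,\M)<\widetilde\delta\}\cap B(y,(1+\delta)r)$ and apply Theorem~\ref{t:main}.
\end{proof}

\appendix
\section{Standard tools}
In the first lemma, $\WW$ and $\WW^{t,x}$ are as in the proof of Lemma~\ref{l:sde}, and $(\F_s)$ is the filtration of the coordinate process.

\begin{lemma}[Density of the Brownian bridge]
For $t>0$, $x\in\rr^d$, a stopping time $S$ and $F\in\F_S$,
\begin{equation}\label{e:bridge}
p_t(|x-y|)\,\WW^{t,x}(F\cap\{S<t\})=\E_\WW\bigl(p_{t-S}(|x-Y_S|)\,\bm1_{F\cap\{S<t\}}\bigr).
\end{equation}
\end{lemma}

\begin{proof}
For constant $S$ this is the usual description of the bridge by its density, see \cite{FPY}. For general $S$ and $u<t$, apply optional stopping at $S\wedge u$ to the $\WW$-martingale $(p_{t-s}(|x-Y_s|))_{s\leq u}$ and the event $F\cap\{S\leq u\}$. Then let $u\uparrow t$.
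\end{proof}

\begin{lemma}[Change of drift]\label{l:girsanov}
Let $\widetilde W$ be a Brownian motion on a filtered probability space, and let $u$ be progressively measurable with $\|u\|_{L^2(\infty)}\leq c$ for a constant $c$. There is a probability measure $\qq\sim\PP$, equal to $\PP$ on $\F_0$, under which $W'\coloneqq\widetilde W-\int_0^\cdot u_s\,ds$ is a Brownian motion independent of $\F_0$. Moreover, $|\qq(A)-\PP(A)|\leq c/2$ for every event $A$.
\end{lemma}

\begin{proof}
Set $d\qq/d\PP\coloneqq\exp\bigl(\int_0^\infty u_s\cdot d\widetilde W_s-\frac12\int_0^\infty|u_s|^2\,ds\bigr)$. The first assertion is Girsanov's theorem under Novikov's condition \cite[Section~3.5]{KS}. The relative entropy is $\operatorname{KL}(\PP\,\|\,\qq)=\frac12\E\int_0^\infty|u_s|^2\,ds\leq c^2/2$. The second assertion thus follows from Pinsker's inequality $|\qq(A)-\PP(A)|^2\leq\frac12\operatorname{KL}(\PP\,\|\,\qq)$, see \cite[Lemma~2.5]{Tsybakov}.
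\end{proof}

\end{document}
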